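\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Glob}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\KTS}{\mathcal{K}}
\newcommand{\blk}{\mathrm{blk}}
\newcommand{\push}{\mathsf{push}}
\newcommand{\pop}{\mathsf{pop}}
\newcommand{\rep}{\mathsf{rep}}
\newcommand{\tS}{\mathsf{S}}
\newcommand{\tR}{\mathsf{R}}
\newcommand{\tP}{\mathsf{P}}
\newcommand{\f}[1]{\mathit{#1}}

\title{Temporal Logics with Language Parameters:\\ From $a^nb^n$ to Operator Precedence Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Gutsfeld, M\"uller-Olm and Dielitz determined the complexity of LTL, CTL$^+$ and CTL$^*$ with modalities guarded by visibly pushdown automata. We strengthen their classification in two ways. First, their bounds for satisfiability and for model checking finite systems remain valid for the strictly more expressive operator precedence automata, provided that all guards share one precedence matrix. Their bounds for visibly pushdown systems extend to pushdown systems driven by that matrix. Second, CTL$^+$ satisfiability is already 3EXPTIME-hard when the only guard besides $\Sigma^*$, $\Sigma$ and single actions is the fixed language $a^nb^n$, even if all release operators are unguarded. This answers a question of theirs. Hardness also holds for a suitable quotient of any non-regular deterministic context-free language. Hence CTL$^+$ and CTL$^*$ satisfiability are 3EXPTIME-complete for every class of operator precedence guards over one matrix that is closed under quotients and contains a non-regular language.
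\end{abstract}

\section{Introduction}
The classical temporal logics can neither count events nor match a procedure call with its return. A uniform remedy is to attach a formal language to the until operator: $\varphi\U^L\psi$ demands that the actions performed on the way to $\psi$ form a word of $L$. We call $L$ a \emph{guard}. Axelsson et al.\ \cite{AHKLL} studied guards for CTL, and Gutsfeld, M\"uller-Olm and Dielitz \cite{GMD} did so for LTL, CTL$^+$ and CTL$^*$. For visibly pushdown guards, they showed that satisfiability is EXPTIME-complete for LTL and 3EXPTIME-complete for the two branching-time logics, and they gave tight bounds for model checking finite and visibly pushdown systems. With deterministic context-free guards, all these problems are undecidable.

This leaves room on both sides of the visibly pushdown languages. On one side, a visibly pushdown automaton removes at most one stack symbol per action, so it cannot follow an exception that aborts an unbounded number of calls. Floyd's operator precedence languages \cite{Floyd,CM} can describe such behaviour \cite{CMP}, but to our knowledge they have not been studied as guards. On the other side, the 3EXPTIME lower bound is inherited from \cite{AHKLL}. It uses automata that grow with the input, including non-deterministic ones on the release operator. The authors of \cite{GMD} ask whether the complexity changes when release is restricted to deterministic or weaker guards.

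In this paper, we address both sides. We show that the visibly pushdown bounds of \cite{GMD} hold for non-deterministic operator precedence guards over a common precedence matrix, and for pushdown systems driven by the same matrix (Theorems~\ref{thm:sat}, \ref{thm:finite} and~\ref{thm:ops}). We then show that every non-regular deterministic context-free language has a quotient which, added as a single fixed guard to CTL$^+$ with actions, makes satisfiability 3EXPTIME-hard (Corollary~\ref{cor:dcfl}). For $a^nb^n$, no quotient is needed and release can be left unguarded, so the answer to the question above is no (Corollary~\ref{cor:anbn}). Together, the bounds give 3EXPTIME-completeness of CTL$^+$ and CTL$^*$ satisfiability for every quotient-closed class of operator precedence guards over one matrix that contains a non-regular language (Theorem~\ref{thm:class}).

Sections~\ref{sec:prelim} and~\ref{sec:logics} define the automata and logics and state the results of \cite{GMD} that we use. Section~\ref{sec:automata} translates operator precedence guards into visibly pushdown guards over refined structures, and Section~\ref{sec:expr} shows that no translation exists if the structures are left unchanged. Satisfiability is treated in Section~\ref{sec:sat} and model checking in Section~\ref{sec:mc}. We close with a discussion of related work.

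\section{Preliminaries}\label{sec:prelim}
A Kripke Transition System (KTS) over a finite set $\Sigma$ of actions consists of a set of states, transitions $s\xrightarrow{a}s'$ with $a\in\Sigma$, an initial state, and a labelling of states with sets of atomic propositions. It is \emph{total} if every state has a successor. Paths are infinite unless we call them finite. The \emph{word} of a path is its sequence of actions. A \emph{quotient} of $L\subseteq\Sigma^*$ is a language $\{u\mid vuz\in L\}$ with $v,z\in\Sigma^*$.

A \emph{pushdown alphabet} is partitioned into calls, internal actions and returns. A Visibly Pushdown Automaton (VPA) \cite{AM} pushes one symbol on a call, pops one on a return and does not touch its stack otherwise. It may also read a return on the empty stack, which then stays empty. Such a return is \emph{unmatched}. VPAs are non-deterministic and accept by final state. A Visibly Pushdown System (VPS) is a pushdown system in which calls, internal actions and returns replace the top symbol by two, one and zero symbols, respectively. Its labels depend on the control state and the top symbol. We identify it with the KTS of its reachable configurations.

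A \emph{precedence alphabet} is an alphabet $\Sigma$ with a matrix that specifies, for all $t,a\in\Sigma$, exactly one of the relations $t\lessdot a$, $t\doteq a$ and $t\gtrdot a$. We add a symbol $\bot$ with $\bot\lessdot a$ for all $a$. An \emph{Operator Precedence Automaton} (OPA) has finite sets $Q$ of states and $\Gamma$ of stack symbols, initial and final states $I,F\subseteq Q$, and relations
\begin{gather*}
\Delta_{\rm push}\subseteq Q\times\Sigma\times Q\times\Gamma,\qquad
\Delta_{\rm shift}\subseteq Q\times\Gamma\times\Sigma\times Q\times\Gamma,\\
\Delta_{\rm pop}\subseteq Q\times\Gamma\times Q.
\end{gather*}
Its stack is a word over $\Sigma\times\Gamma$ with the top on the right. Let $q$ be the current state, $a$ the next letter and $(t,\gamma)$ the top cell, with $t=\bot$ if the stack is empty. The automaton moves to a state $q'$ as follows.
\begin{itemize}
\item If $t\gtrdot a$, it removes the top cell using some $(q,\gamma,q')\in\Delta_{\rm pop}$ and does not consume $a$.
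\item If $t\doteq a$, it consumes $a$ and replaces the top cell by $(a,\gamma')$, using some $(q,\gamma,a,q',\gamma')\in\Delta_{\rm shift}$.
\item If $t\lessdot a$, it consumes $a$ and pushes $(a,\gamma')$, using some $(q,a,q',\gamma')\in\Delta_{\rm push}$.
\end{itemize}
An \emph{$a$-move} is a sequence of pops followed by the shift or push that consumes $a$. A run starts in $I$ with the empty stack. It accepts if, after the last letter, transitions from $\Delta_{\rm pop}$ can empty the stack and end in $F$.

The usual OPAs over a complete matrix \cite{LMPP,CMP} are the special case in which a push stores the current state and a shift neither reads nor changes the stored state. Our format is converted into theirs by keeping the topmost $\Gamma$-symbol in the state. Both therefore accept the \emph{operator precedence languages}, which are deterministic context-free (\cite{CM}; see also \cite[Theorem~12]{HKMS}).

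An \emph{Operator Precedence System} (OPS) is an OPA with one initial state, no final states, and a labelling of $Q$ with sets of propositions. We identify it with the KTS whose states are its reachable configurations and whose $a$-transitions are the $a$-moves. This KTS need not be total.

\begin{lemma}\label{lem:embed}
The following conversions are possible in polynomial time.
\begin{enumerate}
\item Over any precedence alphabet, a finite automaton (NFA) can be converted into an equivalent OPA, and a finite KTS into a bisimilar OPS.
\item Every pushdown alphabet can be given a precedence matrix over which each VPA can be converted into an equivalent OPA, and each total VPS into a bisimilar OPS.
\end{enumerate}
\end{lemma}
\begin{proof}
In all cases, pops leave the state unchanged. For the first claim, pushes and shifts follow the given transitions and use a single stack symbol.

For the second claim, we use the matrix of \cite{CM}. If $t$ is a call, then $t\doteq a$ for returns $a$ and $t\lessdot a$ otherwise. If $t$ is not a call, then $t\gtrdot a$ for all $a$. A call of the VPA becomes a push of the same symbol, and a matched return becomes a shift that reads this symbol. Internal actions and unmatched returns become pushes of a dummy symbol. The cell left by a letter other than a call is popped before the next letter is consumed. A VPS is treated in the same way after moving its top symbol into the control state. \qed
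\end{proof}

\section{Logics}\label{sec:logics}
The \emph{basic guards} are finite automata for $\Sigma^*$, $\Sigma$ and $\{a\}$ with $a\in\Sigma$. For a set $U$ of automata, the formulae of CTL$^*[U]$ are
\[
\varphi::=p\mid\neg\varphi\mid\varphi\land\varphi\mid\varphi\U^{\Aut}\varphi\mid E\varphi,
\]
where $p$ is taken from an infinite supply of propositions and $\Aut$ is a basic guard or belongs to $U$. Let $\pi=s_0a_0s_1a_1\dots$ be a path and $\pi^k$ its suffix starting at $s_k$. A proposition holds on $\pi$ if it labels $s_0$, and $E\varphi$ holds if some path from $s_0$ satisfies $\varphi$. Moreover, $\pi\models\varphi\U^{\Aut}\psi$ iff there is $k\ge0$ such that
\[
a_0\dots a_{k-1}\in\mathcal{L}(\Aut),\qquad \pi^k\models\psi,\qquad\text{and}\qquad\pi^j\models\varphi\text{ for all }j<k.
\]
We often write a language in place of an automaton for it. A modality with guard $\Sigma^*$ is \emph{unguarded}, and we omit this guard. We abbreviate $\F^L\varphi=\f{true}\U^L\varphi$, $\Glob^L\varphi=\neg\F^L\neg\varphi$, $\X\varphi=\F^\Sigma\varphi$ and $A\varphi=\neg E\neg\varphi$. Release is the dual of until.

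LTL$[U]$ is the fragment without $E$. The formulae of CTL$^+[U]$ are Boolean combinations of propositions and formulae $E\theta$, where $\theta$ is a Boolean combination of formulae $\psi\U^{\Aut}\psi'$ with $\psi,\psi'$ in CTL$^+[U]$. A CTL$^+[U]$ formula $\psi$ may also be used directly in $\theta$, since it is equivalent to $\f{false}\U\psi$.

We write $\KTS\models\varphi$ if all paths from the initial state satisfy $\varphi$. A formula is \emph{satisfiable} if it holds in a total KTS. All three logics are invariant under bisimulation. When $U$ is VPA or OPA, \emph{all guards of an instance, and the pushdown system if there is one, use the same pushdown or precedence alphabet}. This alphabet and the automata count towards the size of the input. Fixing a formula also fixes its alphabet.

We will use the following results.

\begin{theorem}[{\cite[Sections 4, 6 and 7]{GMD}}]\label{thm:gmd}
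Let $c\in\{*,+\}$.
\begin{enumerate}
\item Satisfiability, and model checking against total finite KTSs and total VPSs, are complete for the following classes.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{l|ccc}
 & Satisfiability & Finite KTS & VPS\\\hline
LTL$[\mathrm{VPA}]$ & EXPTIME & EXPTIME & EXPTIME\\
CTL$^c[\mathrm{VPA}]$ & 3EXPTIME & EXPTIME & 2EXPTIME
\end{tabular}
\end{center}
\item For a fixed formula, these model checking problems are in P, except for CTL$^c[\mathrm{VPA}]$ against VPS. That problem is in EXPTIME for every fixed formula and EXPTIME-hard for some.
\item The labelled paths satisfying an LTL$[\mathrm{VPA}]$ formula are recognised by a VPA with B\"uchi acceptance.
\item CTL$^c[\mathrm{NFA}]$ satisfiability is 2EXPTIME-complete.
\end{enumerate}
\end{theorem}

\section{Automata for Operator Precedence Guards}\label{sec:automata}
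We replace each action by a block of actions that displays the stack operations it causes. Making stack operations visible is a standard device \cite{AM}. Here, however, the blocks are determined by the stack built since the initial state, whereas a guard starts at an arbitrary position with an empty stack. The guard must also empty its stack wherever it stops, and the path displays no pops for this. We show that a VPA of polynomial size can compensate for both differences.

\subsection{OPA to VPA}
Fix a precedence alphabet $\Sigma$. The pushdown alphabet $\widehat\Sigma$ has a call $\push_a$ and two returns $\pop_a$ and $\rep_a$ for every $a\in\Sigma$.

Let $\rho\in\Sigma^*$ be the sequence of letters on a stack and let $a\in\Sigma$. Write $\rho=\rho_1\rho_2$, where $\rho_2$ is the longest suffix all of whose letters $t$ satisfy $t\gtrdot a$. If $\rho_1=\rho_0t$ with $t\doteq a$, we put
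\[
\blk(\rho,a)=\pop_a^{|\rho_2|}\,\rep_a\,\push_a,\qquad \rho\cdot a=\rho_0a.
\]
Otherwise we put
\[
\blk(\rho,a)=\pop_a^{|\rho_2|}\,\push_a,\qquad \rho\cdot a=\rho_1a.
\]
Thus $\rho\cdot a$ is the sequence of letters on the stack after an $a$-move. We extend $\cdot$ to words letter by letter, and set $\blk(\rho,\varepsilon)=\varepsilon$ and $\blk(\rho,va)=\blk(\rho,v)\,\blk(\rho\cdot v,a)$. Let $V$ be the set of prefixes of the words $\blk(\varepsilon,v)$ with $v\in\Sigma^*$. No word of $V$ has an unmatched return.

\begin{lemma}\label{lem:valid}
One can construct in polynomial time a deterministic VPA $\mathcal{V}$ that has a run on exactly the words of $V$, and a VPA accepting $\overline V=\widehat\Sigma^*\setminus V$.
\end{lemma}
\begin{proof}
The states are pairs $(t,\mu)$, where $t\in\Sigma\cup\{\bot\}$ is the top letter and $\mu\in\{\f{idle}\}\cup(\Sigma\times\{0,1\})$. The letters below the top, starting with $\bot$, are kept on the stack. The initial state is $(\bot,\f{idle})$. For every $a$, a state $(t,\mu)$ with $\mu\in\{\f{idle},(a,0)\}$ has these transitions:
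\begin{itemize}
\item if $t\gtrdot a$, read $\pop_a$, pop a symbol $t'$ and enter $(t',(a,0))$;
\item if $t\doteq a$, read $\rep_a$, pop a symbol $t'$ and enter $(t',(a,1))$;
\item if $t\lessdot a$, read $\push_a$, push $t$ and enter $(a,\f{idle})$.
\end{itemize}
The state $(t,(a,1))$ reads $\push_a$, pushes $t$ and enters $(a,\f{idle})$. These rules transcribe the definition of $\blk$. For $\overline V$, send all missing transitions to a sink and make it the only final state. \qed
\end{proof}

The next lemma is a form of the well-known locality of precedence parsing.

\begin{lemma}\label{lem:restart}
For all $\rho,v\in\Sigma^*$, deleting the unmatched returns from $\blk(\rho,v)$ yields $\blk(\varepsilon,v)$.
\end{lemma}
\begin{proof}
We use induction on $v$ and show in addition that $\kappa=\varepsilon\cdot v$ is a suffix of $\rho'=\rho\cdot v$. The case $v=\varepsilon$ is trivial. Assume both claims for $v$ and consider $va$. A VPA has stack height $|\kappa|$ after $\blk(\varepsilon,v)$, and hence also after $\blk(\rho,v)$.

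Suppose that $t\gtrdot a$ fails for some letter $t$ of $\kappa$. Then popping stops inside $\kappa$ on both stacks. So $\blk(\rho',a)=\blk(\kappa,a)$, this block has at most $|\kappa|$ returns, and $\kappa\cdot a$ is a suffix of $\rho'\cdot a$.

Otherwise, $\blk(\kappa,a)=\pop_a^{|\kappa|}\push_a$ and $\kappa\cdot a=a$. In this case $\blk(\rho',a)=\pop_a^{|\kappa|}\,r\,\push_a$ for a possibly empty word $r$ of returns. The unmatched returns in this block are exactly those of $r$, and $\rho'\cdot a$ ends in $a$. \qed
\end{proof}

\begin{theorem}\label{thm:guard}
For every OPA $\Aut$, one can construct in polynomial time a VPA $\widehat\Aut$ such that for all $\rho,v\in\Sigma^*$,
\[
\blk(\rho,v)\in\mathcal{L}(\widehat\Aut)\iff v\in\mathcal{L}(\Aut).
\]
\end{theorem}
\begin{proof}
We first define a VPA $\Aut^\circ$ with states $Q\times(\Gamma\cup\{\circ\})$, initial states $I\times\{\circ\}$ and stack alphabet $\Gamma$.
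\begin{itemize}
\item On $\pop_a$, it may pop $\gamma$ and go from $(q,\circ)$ to $(q',\circ)$ if $(q,\gamma,q')\in\Delta_{\rm pop}$.
\item On $\rep_a$, it pops the top symbol $\gamma$ and goes from $(q,\circ)$ to $(q,\gamma)$.
\item On $\push_a$, it may push $\gamma'$ and enter $(q',\circ)$. This is allowed from $(q,\circ)$ if $(q,a,q',\gamma')\in\Delta_{\rm push}$, and from $(q,\gamma)$ if $(q,\gamma,a,q',\gamma')\in\Delta_{\rm shift}$.
\end{itemize}
Consider a configuration of $\Aut$ with state $q$ and stack letters $\rho$. By construction, its $a$-moves correspond exactly to the runs of $\Aut^\circ$ on $\blk(\rho,a)$ from $(q,\circ)$ with the same $\Gamma$-symbols on the stack.

To check acceptance, $\widehat\Aut$ runs $\Aut^\circ$ and keeps a \emph{promise} $r\in Q\cup\{-\}$ in its state. The initial promise is any $r\in F$. When pushing $\gamma$, the automaton saves $r$ together with $\gamma$ and chooses a new promise $r'$ such that $r'=-$ or $(r',\gamma,r)\in\Delta_{\rm pop}$. When popping, it restores the saved promise. The final states are the states $(q,\circ)$ with promise $q$. Returns on the empty stack leave the state unchanged. By Lemma~\ref{lem:restart}, it therefore suffices to consider $\rho=\varepsilon$.

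At any time, let the stack be $(\gamma_1,r_0)\dots(\gamma_h,r_{h-1})$ and the promise $r_h$. Then $r_0\in F$, and for every $j\geq1$ either $r_j=-$ or $(r_j,\gamma_j,r_{j-1})\in\Delta_{\rm pop}$. If a run on $\blk(\varepsilon,v)$ ends in $(q,\circ)$ with $r_h=q$, then $r_h,\dots,r_0$ all belong to $Q$. They describe pops of $\Aut$ that empty the stack and end in $F$, so $v\in\mathcal{L}(\Aut)$.

Conversely, take an accepting run of $\Aut$ on $v$ whose final pops pass through $r_h,\dots,r_0$. Follow the corresponding run of $\Aut^\circ$ with initial promise $r_0$. Choose $r_j$ in the push that creates the $j$-th cell of the final stack, and choose $-$ in all other pushes. When that cell is created, the cells below it are already the final ones. The current promise is thus $r_{j-1}$ and the choice is allowed. The run ends with promise $r_h$ and accepts. \qed
\end{proof}

\subsection{Translating Formulae}
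Let $\f{bd}$ be a fresh proposition, used to mark block boundaries. We define $\widehat\varphi$ by leaving propositions unchanged, commuting with $\neg$, $\land$ and $E$, and translating
\[
\varphi\U^{\Aut}\psi\qquad\text{to}\qquad(\f{bd}\rightarrow\widehat\varphi)\U^{\widehat\Aut}(\f{bd}\land\widehat\psi).
\]
Basic guards are regarded as OPAs by Lemma~\ref{lem:embed}. The translation takes polynomial time and preserves the LTL and CTL$^+$ fragments.

Call a KTS $\mathcal{H}$ over $\widehat\Sigma$ \emph{parsed} if the following hold.
\begin{enumerate}
\item The word of every finite path from the initial state belongs to $V$.
\item The initial state satisfies $\f{bd}$. The target of a transition from a reachable state satisfies $\f{bd}$ iff the action is a call.
\end{enumerate}
The \emph{contraction} $\mathcal{H}^\downarrow$ is a KTS over $\Sigma$ whose states are the reachable $\f{bd}$-states of $\mathcal{H}$. It has the same initial state and, apart from $\f{bd}$, the same labels. There is a transition $s\xrightarrow{a}s'$ iff $\mathcal{H}$ has a finite path from $s$ to $s'$ whose word is a sequence of returns followed by $\push_a$.

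\begin{theorem}\label{thm:transfer}
If $\mathcal{H}$ is parsed and $\varphi$ is a CTL$^*[\mathrm{OPA}]$ formula, then $\mathcal{H}\models\widehat\varphi$ iff $\mathcal{H}^\downarrow\models\varphi$. If $\mathcal{H}$ is also total, then so is $\mathcal{H}^\downarrow$.
\end{theorem}
\begin{proof}
Let $s$ be a reachable $\f{bd}$-state. It is reached by a word of $V$ that is empty or ends in a call, that is, by some $\blk(\varepsilon,u)$. Let $\pi$ be a path from $s$. Words of $V$ have no unmatched returns, so $\pi$ contains infinitely many calls. Let $0=k_0<k_1<\dots$ be its $\f{bd}$-positions. The states at these positions form a path $\pi^\downarrow$ of $\mathcal{H}^\downarrow$, whose word $a_0a_1\dots$ is given by the calls of $\pi$. Every path of $\mathcal{H}^\downarrow$ from $s$ arises in this way. In particular, totality is preserved.

For $i\le j$, the word of $\pi$ between $k_i$ and $k_j$ is $\blk(\rho,a_i\dots a_{j-1})$ with $\rho=\varepsilon\cdot(ua_0\dots a_{i-1})$. By Theorem~\ref{thm:guard}, $\widehat\Aut$ accepts it iff $\Aut$ accepts $a_i\dots a_{j-1}$.

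We now obtain $\pi\models\widehat\psi\iff\pi^\downarrow\models\psi$ for all such $s$ and $\pi$ by induction on $\psi$. Propositions and Boolean operators are immediate. The case of $E$ follows from the correspondence of paths. A translated until can only be fulfilled at a position $k_j$, and its left argument only constrains $k_0,\dots,k_{j-1}$. Its guard agrees with the original one by the previous paragraph. \qed
\end{proof}

\section{Expressivity}\label{sec:expr}
By Lemma~\ref{lem:embed}, each logic with VPA guards is contained in the corresponding logic with OPA guards. Exceptions show that the inclusions are strict.

\begin{theorem}\label{thm:strict}
There is an LTL$[\mathrm{OPA}]$ formula, equivalent to a CTL$^+[\mathrm{OPA}]$ formula, that is not equivalent to any CTL$^*[\mathrm{VPA}]$ formula under any partition of its alphabet.
\end{theorem}
\begin{proof}
We use the matrix for calls $c$, returns $r$, handlers $h$ and exceptions $e$ from \cite{CMP}. It has $t\lessdot a$ for $t,a\in\{c,h\}$, as well as $c\doteq r$ and $h\doteq e$. All other entries are $\gtrdot$. Let
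\[
L=\{c^nhc^me\,r^n\mid n\ge1,\ m\ge0\}.
\]
On such a word, $e$ pops the cells of $c^m$ and shifts the cell of $h$. Each $r$ then pops one cell and shifts the cell of one of the first $n$ calls. An OPA accepts $L$ by checking the form $c^+hc^*er^+$, marking the first cell, and requiring the last $r$ to shift the marked cell.

Consider $\F^L\f{true}$, which holds in the same structures as $A\F^L\f{true}$. On structures consisting of one infinite chain of states, path quantifiers are redundant. By Theorem~\ref{thm:gmd}(3), an equivalent CTL$^*[\mathrm{VPA}]$ formula would thus yield a B\"uchi VPA for $L\Sigma^\omega$. For each $n\geq1$, fix an accepting run on $c^nh\,\xi_n$, where $\xi_n=c^{n+1}e\,r^nc^\omega$.

If $c$ is not a call of the partition, only finitely many configurations occur after the prefixes $c^nh$. If $c$ is a call, then $\xi_n$ has no unmatched return, so acceptance of $\xi_n$ depends only on the state after $c^nh$. In both cases, there are $n<n'$ such that $c^{n'}h\,\xi_n$ is accepted. This word has no prefix in $L$, a contradiction. \qed
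\end{proof}

\section{Satisfiability}\label{sec:sat}
\subsection{Operator Precedence Guards}
The upper bounds follow because being parsed is expressible with VPA guards.

\begin{theorem}\label{thm:sat}
Satisfiability is EXPTIME-complete for LTL$[\mathrm{OPA}]$ and 3EXPTIME-complete for CTL$^+[\mathrm{OPA}]$ and CTL$^*[\mathrm{OPA}]$.
\end{theorem}
\begin{proof}
Hardness follows from Lemma~\ref{lem:embed} and Theorem~\ref{thm:gmd}. For membership, let $B$ be the regular set of words over $\widehat\Sigma$ that are empty or end in a call. A total KTS is parsed iff it satisfies
\[
\f{Parsed}=A\Glob^{\overline V}\f{false}\ \land\ A\Glob^{B}\f{bd}\ \land\ A\Glob^{\overline B}\neg\f{bd}.
\]
For LTL, we omit the quantifiers. This formula has polynomial size by Lemma~\ref{lem:valid}. By Theorem~\ref{thm:gmd}, it suffices to show that $\varphi$ is satisfiable iff $\widehat\varphi\land\f{Parsed}$ is.

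The contraction of a total model of $\widehat\varphi\land\f{Parsed}$ is a total model of $\varphi$ by Theorem~\ref{thm:transfer}. Conversely, let $\KTS$ be a total model of $\varphi$ with initial state $s_0$. Take the pairs $(s,\rho)$ of a state and a word, label them like $s$ and with $\f{bd}$, and make $(s_0,\varepsilon)$ initial. For every transition $s\xrightarrow{a}s'$ and every $\rho$, connect $(s,\rho)$ to $(s',\rho\cdot a)$ by a finite path with word $\blk(\rho,a)$ through fresh unlabelled states. The result is total and parsed, and its contraction is bisimilar to $\KTS$. It satisfies $\widehat\varphi$ by Theorem~\ref{thm:transfer}. \qed
\end{proof}

\subsection{A Single Non-Regular Guard}
Call $L\subseteq\Sigma^*$ a \emph{threshold language} if there are $x,w,y\in\Sigma^+$ and $L'\in\{L,\Sigma^*\setminus L\}$ such that for all $m\ge0$ and $k\ge1$,
\begin{equation}\label{eq:threshold}
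\bigl(x^mwy^{k-1}\notin L'\text{ and }x^mwy^k\in L'\bigr)\iff m=k.
\end{equation}
For example, $\{a^nb^n\mid n\ge1\}$ is a threshold language with $x=a$, $w=ab$ and $y=b$. We write CTL$^+[L]$ for the logic whose only non-basic guard is $L$.

\begin{theorem}\label{thm:lower}
For every fixed threshold language $L$, CTL$^+[L]$ satisfiability is 3EXPTIME-hard.
\end{theorem}

We simulate an alternating Turing machine with doubly exponential space. Its computation is written, one cell per state, on a tree whose edges are labelled $x$. From each cell, a side branch labelled $wy^N$ starts, for a doubly exponential number $N$. We call it a \emph{ruler}. By (\ref{eq:threshold}), the guard recognises the rulers that start exactly $N$ cells further down, and this lets us compare successive configurations.

Checking a stored computation by popping a counted number of symbols is familiar from lower bounds for alternating pushdown automata and pushdown logics \cite{CKS,Bozzelli,LLS,AHKLL}. Here the actions carry no tape symbols and the guard does not depend on $N$, so all counting is left to the formula. For this, we adapt the technique of Johannsen and Lange \cite{JL}, which builds on that of Vardi and Stockmeyer \cite{VS}.

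Given $n\ge1$, put
\[
\ell=2^n,\qquad W=\ell\cdot2^\ell,\qquad N=W-1\ge2^{2^n}.
\]

\subsubsection{The shape of models.}
Let $\Theta$ be the following fixed graph with edges labelled by actions. It has three \emph{main} vertices $\tS$ (simulation), $\tR$ (ruler) and $\tP$ (probe). There is a path with word $x$ from $\tS$ to $\tS$, one with word $w$ from $\tS$ to $\tR$, and one with word $y$ from $\tR$ to $\tR$. All inner vertices of these paths are fresh and distinct. There are also an edge from $\tR$ to $\tP$ and a loop at $\tP$, both labelled with the last letter of $y$.

We use the vertices as propositions. Let $\f{one}$ say that exactly one of them holds, and put
\[
\f{Shape}=\tS\land A\Glob\Bigl(\f{one}\land\bigwedge_{g,\,a}\bigl(g\rightarrow A\Glob^{\{a\}}\textstyle\bigvee_{(g,a,g')\in\Theta}g'\bigr)\Bigr),
\]
where $g$ ranges over the vertices and $a$ over $\Sigma$. We only consider reachable states of total models of $\f{Shape}$. Their transitions follow the edges of $\Theta$.

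Let $\f{main}=\tS\lor\tR\lor\tP$. A \emph{step} is a finite path from a main state to the next main state. For $T\in\{\tS,\tR,\tP\}$, a \emph{$T$-successor} is a $T$-state reached in one step. Every path from a main state begins with a step. Hence, at a main state,
\begin{align*}
\Box_T\varphi&=A\X\,A\bigl(\neg\f{main}\U(\f{main}\land(T\rightarrow\varphi))\bigr),\\
\Diamond_T\varphi&=E\X\,E\bigl(\neg\f{main}\U(T\land\varphi)\bigr)
\end{align*}
say that all, respectively some, $T$-successors satisfy $\varphi$.

\subsubsection{Rulers.}
A \emph{field} is a variable with a range of constant size. It is encoded by propositions in such a way that every valuation denotes a value. Each state has an \emph{address} in $\{0,\dots,\ell-1\}$, given by bits $c_0,\dots,c_{n-1}$. It also has a colour field with values modulo~$3$ and three bits $\f{dig}$ (digit), $\f{car}$ (carry) and $\f{fst}$ (first block). Let $\f{col}_j$ say that the colour is $j$. The machine will be described by further fields, the \emph{tape fields}. Put
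\[
\f{max}=\bigwedge_{i<n}c_i,\qquad
\f{end}=\tR\land\f{max}\land\f{dig}\land\f{car},\qquad
\f{pre}=\tR\land\Diamond_\tR\f{end}.
\]
The formula $\f{Ruler}$ asserts the following conditions under $A\Glob$.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item An $\tS$-state has an $\tR$-successor. All its $\tR$-successors have address $0$ and colour $0$ and satisfy $\f{car}\land\f{fst}$.
\item An $\tR$-state satisfies $\Diamond_\tP\f{true}$, $\f{fst}\rightarrow\neg\f{dig}$, $\f{end}\rightarrow\Box_\tR\f{false}$ and $\neg\f{end}\rightarrow\Diamond_\tR\f{true}$.
\item From an $\tR$-state to each $\tR$-successor, the address increases by one modulo $\ell$. If $\f{max}$ fails at the first state, the colour and $\f{fst}$ are kept, and the new carry is the old value of $\f{car}\land\f{dig}$. If $\f{max}$ holds there, the colour increases by one, $\f{fst}$ becomes false and $\f{car}$ becomes true.
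\item Each $\tP$-successor of an $\tR$- or $\tP$-state has the same address, colour and digit as that state.
\item Each $\tR$-successor of an $\tS$- or $\tR$-state has the same tape fields as that state.
\item An $\tR$-state of colour $j$ satisfies $A\bigl(\eta_j\rightarrow((\f{dig}\oplus\f{car})\leftrightarrow\F(\tP\land\f{dig}))\bigr)$, where $\oplus$ is exclusive or and
\[
\eta_j=\Glob\neg(\tR\land\f{col}_{j+2})\land\F(\tP\land\f{col}_{j+1})\land\bigwedge_{i<n}\bigl(c_i\leftrightarrow\F(\tP\land c_i)\bigr).
\]
\end{enumerate}
In (R3)--(R5), each constrained bit $p$ of a successor is prescribed by a propositional formula $\zeta$ of size $O(n)$ about the current state. This is written as $(\zeta\rightarrow\Box_Tp)\land(\neg\zeta\rightarrow\Box_T\neg p)$. So $\f{Ruler}$ is a CTL$^+$ formula of size polynomial in $n$ with basic guards only.

For $0\le i\le N$, write $i=\beta\ell+\alpha$ with $0\le\alpha<\ell$. The \emph{intended values at $i$} are as follows. The address is $\alpha$, the colour is $\beta\bmod3$, and $\f{fst}$ holds iff $\beta=0$. The digit is bit $\alpha$ of $\beta$, where bit $0$ is the least significant one. The carry holds iff bits $0,\dots,\alpha-1$ of $\beta$ are all $1$. An $\tR$-state with these values satisfies $\f{end}$ iff $i=N$.

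\begin{lemma}\label{lem:ruler}
In a total model of $\f{Shape}\land\f{Ruler}$, let $s,r_0,\dots,r_i$ be connected by consecutive steps, where $s$ is an $\tS$-state and the others are $\tR$-states. Then $i\le N$ and $r_i$ has the intended values at $i$. The sequence can be extended up to an $\tR$-state $r_N$. Moreover, $r_i\models\f{end}$ iff $i=N$, and $r_i\models\f{pre}$ iff $i=N-1$.
\end{lemma}
\begin{proof}
We prove the first assertion by induction on $i$. For $i=0$, it follows from (R1) and (R2). Let $i=\beta\ell+\alpha>0$. Since $r_{i-1}$ has an $\tR$-successor, it does not satisfy $\f{end}$, and so $i\le N$. By (R3), the address, colour, carry and $\f{fst}$ are as intended. If $\beta=0$, then so is the digit, by (R2).

If $\beta>0$, consider a path that follows $r_{i-\ell},\dots,r_i$ and then steps to a $\tP$-state. It exists by (R2) and totality. Its $\tR$-states have colours $\beta-1$ and $\beta$ only. By (R4), all its $\tP$-states have the address, colour and digit of $r_i$. Hence it satisfies $\eta_{\beta-1}$. By (R6), the digit of $r_i$ is the value of $\f{dig}\oplus\f{car}$ at $r_{i-\ell}$. This is bit $\alpha$ of $(\beta-1)+1$, as required.

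The claim about $\f{end}$ follows. By (R2), the sequence can be extended whenever $i<N$. Applying the claim about $\f{end}$ to its extensions gives the claim about $\f{pre}$. \qed
\end{proof}

\subsubsection{Measuring distances.}
We now use the guard. Let $\theta=\neg\F^L\f{pre}\land\F^L\f{end}$ if $L'=L$, and $\theta=\F^L\f{pre}\land\neg\F^L\f{end}$ otherwise. For a propositional formula $\chi$ over the tape fields, put
\[
D(\chi)=A\bigl((\F\f{end}\land\theta)\rightarrow\F(\f{end}\land\chi)\bigr).
\]

\begin{lemma}\label{lem:distance}
In a total model of $\f{Shape}\land\f{Ruler}$, an $\tS$-state $s$ satisfies $D(\chi)$ iff every $\tS$-state reached from $s$ in exactly $N$ steps satisfies $\chi$.
\end{lemma}
\begin{proof}
By $\f{Shape}$ and Lemma~\ref{lem:ruler}, a path from $s$ satisfies $\F\f{end}$ iff its main states are $\tS$-states $s=s_0,\dots,s_m$ for some $m\ge0$, followed by $\tR$-states $r_0,\dots,r_N$ and then by $\tP$-states. On such a path, $\f{pre}$ holds only after the word $x^mwy^{N-1}$, and $\f{end}$ only after $x^mwy^N$. By (\ref{eq:threshold}), the path satisfies $\theta$ iff $m=N$. By (R5), it satisfies $\F(\f{end}\land\chi)$ iff $s_m\models\chi$. Finally, every sequence of $N$ steps through $\tS$-states extends to such a path with $m=N$, by (R1), Lemma~\ref{lem:ruler} and totality. \qed
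\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
By \cite{CKS}, every language in 3EXPTIME is accepted by an alternating Turing machine $M$ that uses at most $2^{2^n}$ cells on input $u$, where $n\ge|u|$ is polynomial in $|u|$. We may assume that $u=u_1\dots u_{|u|}$ is non-empty, that $M$ has one tape and never leaves these cells, and that every computation reaches an accepting or rejecting state. Each configuration has a $0$-successor and a $1$-successor. Halting configurations count as existential and are their own successors.

Call a set of reachable configurations \emph{winning} if it contains the initial configuration, no rejecting one, a successor of each existential member and both successors of each universal member. Then $M$ accepts $u$ iff there is a winning set.

Let $\Lambda$ consist of the tape symbols, the pairs of a state and a tape symbol, and a separator $\#$. We write a configuration as $N$ cells followed by $\#$, and call these $W$ symbols a \emph{row}. For $\delta\in\{0,1\}$, there is a function $\f{next}_\delta:\Lambda^3\to\Lambda$ that computes a cell of the $\delta$-successor from the same cell and its two neighbours. We set $\f{next}_\delta(\sigma,\#,\sigma')=\#$ for all $\sigma,\sigma'$.

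The tape fields are a window $\f{win}\in\Lambda^3$, whose last component we call $\f{sym}$, and bits $\f{dir}$, $\f{uni}$ and $\f{ini}$. The window holds the last three symbols written. The bits record which successor the current row is, whether a universal state has been seen in it, and whether it is the initial row. The formula $\f{Tape}$ asserts (T1) at the initial state and (T2)--(T4) at all $\tS$-states. Here $q_0$ is the initial state of $M$.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item We have $\f{win}=(\#,\#,(q_0,u_1))$, $\f{ini}$ holds, and $\f{uni}$ holds iff $q_0$ is universal. Moreover, $\Box_\tS^{\,j}(\f{sym}=u_{j+1})$ holds for $1\le j<|u|$, and so does
\[
D(\f{ini})\ \land\ \Box_\tS^{\,|u|}A\Glob\bigl((\tS\land\f{ini})\rightarrow\f{sym}\in\{\mathrm{blank},\#\}\bigr).
\]
\item The fields of each $\tS$-successor, written with primes, are constrained as follows. The first two components of $\f{win}'$ are the last two of $\f{win}$. If $\f{sym}\ne\#$, then $\f{dir}'=\f{dir}$. The bit $\f{ini}'$ holds iff $\f{ini}$ holds and $\f{sym}\ne\#$. The bit $\f{uni}'$ holds iff $\f{sym}'$ contains a universal state, or $\f{uni}$ holds and $\f{sym}\ne\#$.
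\item The symbol $\f{sym}$ contains no rejecting state, and there is an $\tS$-successor. If $\f{sym}=\#$ and $\f{uni}$ holds, there are $\tS$-successors with both values of $\f{dir}$.
\item For each $\tau\in\Lambda^3$, if $\f{win}=\tau$, then
\[
D\Bigl(\bigwedge_{\delta\in\{0,1\}}\bigl(\f{dir}=\delta\rightarrow\f{sym}=\f{next}_\delta(\tau)\bigr)\Bigr).
\]
\end{enumerate}
The formula $\Phi=\f{Shape}\land\f{Ruler}\land\f{Tape}$ belongs to CTL$^+[L]$ and can be computed from $u$ in polynomial time. We show that it is satisfiable iff there is a winning set.

Suppose that $\Phi$ has a total model. Let $s_0,s_1,\dots$ be an infinite sequence of $\tS$-states, connected by steps and starting at the initial state. By (T3), every finite sequence of this kind extends to an infinite one. Let $\sigma_i$ be the value of $\f{sym}$ and $\delta_i$ the value of $\f{dir}$ at $s_i$, and put $\sigma_{-2}=\sigma_{-1}=\#$. By (T1) and (T2), the window of $s_{i+1}$ is $(\sigma_{i-1},\sigma_i,\sigma_{i+1})$. Since $i+1+N=i+W$, condition (T4) and Lemma~\ref{lem:distance} give
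\begin{equation}\label{eq:next}
\sigma_{i+W}=\f{next}_{\delta_{i+W}}(\sigma_{i-1},\sigma_i,\sigma_{i+1})\qquad\text{for all }i\ge-1.
\end{equation}
In particular, $\sigma_{jW-1}=\#$ for all $j\ge0$.

By $D(\f{ini})$, the bit $\f{ini}$ holds at $s_N$. By (T2), it therefore holds at $s_0,\dots,s_N$, and none of $\sigma_0,\dots,\sigma_{N-1}$ is $\#$. So (T1) implies that the first row is the initial configuration.

Now suppose that the row starting at position $jW$ is a reachable configuration $C$, and let $\delta=\delta_{(j+1)W}$. Go through the next $N$ positions from left to right. At each one, (\ref{eq:next}) yields the corresponding cell of the $\delta$-successor of $C$. This cell is not $\#$, so (T2) passes $\delta$ on to the next position. Hence the next row is the $\delta$-successor of $C$. By (T1) and (T2), $\f{uni}$ holds at the end of a row iff that row is universal. It follows from (T3) that the configurations occurring as rows on such sequences form a winning set.

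Conversely, suppose that there is a winning set. Unfold it from the initial configuration into an infinite tree, keeping one successor in the set for each existential configuration and both for each universal one. Replace each configuration by a chain of $W$ $\tS$-states that spells its row. Let $\f{dir}$ be $\delta$ on a row obtained as a $\delta$-successor, and $0$ on the first row. Define the other tape fields by (T1) and (T2).

Attach to each $\tS$-state a fresh chain $r_0,\dots,r_N$ of $\tR$-states with the intended values and the same tape fields. Attach to each $r_i$ a $\tP$-state with a loop and the same address, colour and digit. Finally, subdivide and label all edges as prescribed by $\Theta$. The result is total and satisfies $\f{Shape}$ and (R1)--(R5).

For (R6), let $r_i$ have colour $j$. A path from $r_i$ that satisfies $\eta_j$ must leave the ruler within the next block of $\ell$ states and at the same address, that is, at $r_{i+\ell}$. The digit there is $\f{dig}\oplus\f{car}$ evaluated at $r_i$. Thus $\f{Ruler}$ holds and Lemma~\ref{lem:distance} applies. It yields $D(\f{ini})$, because position $N$ belongs to the first row, and (T4), because every branch satisfies (\ref{eq:next}). The remaining parts of $\f{Tape}$ hold by construction. \qed
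\end{proof}

For $a^nb^n$, the guard is needed only in the simplest kind of modality.

\begin{corollary}\label{cor:anbn}
Let $\Sigma=\{a,b\}$ and $L=\{a^nb^n\mid n\ge1\}$. Satisfiability of CTL$^+[L]$ and of CTL$^*[L]$ is 3EXPTIME-complete. Hardness holds even if guards other than $\Sigma^*$ occur only in subformulae of the form $E\F^{L''}\psi$, where $L''$ is $L$ or a basic guard.
\end{corollary}
\begin{proof}
Since $L$ is a visibly pushdown language, the upper bound follows from Theorem~\ref{thm:gmd}. For hardness, take $x=a$, $w=ab$ and $y=b$. Then $x^mwy^N\in L$ iff $m=N$, so the proof of Lemma~\ref{lem:distance} also applies to
\[
D(\chi)=\neg E\F^L(\f{end}\land\neg\chi).
\]
The only other guarded modalities in $\Phi$ are $E\X$, $A\X$ and $A\Glob^{\{a'\}}$ with $a'\in\Sigma$. We write the latter two as $\neg E\X\neg$ and $\neg E\F^{\{a'\}}\neg$. \qed
\end{proof}

When until and release have separate classes of guards, as in \cite{AHKLL}, these formulae use only unguarded release and fixed deterministic guards on until. Restricting release therefore does not lower the complexity of CTL$^+$ or CTL$^*$ satisfiability with visibly pushdown guards. This answers the question on satisfiability in the conclusion of \cite{GMD}.

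To pass to arbitrary non-regular guards, we use a theorem of Jan\v{c}ar and \v{S}\'ima.

\begin{theorem}[{\cite[Theorem 1]{JS}}]\label{thm:js}
Let $C\subseteq\Sigma^*$ be a non-regular deterministic context-free language. There are $v,x,w,y,z\in\Sigma^+$ and $C'\in\{C,\Sigma^*\setminus C\}$ such that for all $m\ge0$ and $k\ge1$,
\[
\bigl(vx^mwy^{k-1}z\notin C'\text{ and }vx^mwy^kz\in C'\bigr)\iff m=k.
\]
\end{theorem}

In our terms, the quotient $\{u\mid vuz\in C\}$ is a threshold language. Theorem~\ref{thm:lower} thus gives:

\begin{corollary}\label{cor:dcfl}
Every non-regular deterministic context-free language has a quotient $L$ for which CTL$^+[L]$ satisfiability is 3EXPTIME-hard.
\end{corollary}

We can now combine the upper and lower bounds.

\begin{theorem}\label{thm:class}
Let $U$ be a set of OPAs over one precedence alphabet. Suppose that the class of their languages is closed under quotients and contains a non-regular language. Then satisfiability of CTL$^+[U]$ formulae and of CTL$^*[U]$ formulae is 3EXPTIME-complete.
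\end{theorem}
\begin{proof}
The algorithm of Theorem~\ref{thm:sat} applies to all these formulae. The non-regular language is deterministic context-free, and its quotient from Corollary~\ref{cor:dcfl} is accepted by a fixed member of $U$. \qed
\end{proof}

In contrast, both problems are 2EXPTIME-complete for every set $U$ of finite automata, by Theorem~\ref{thm:gmd}(4) and the 2EXPTIME-hardness of plain CTL$^+$ \cite{JL}.

\section{Model Checking}\label{sec:mc}
Both of our model checking results rest on one reduction.

\begin{lemma}\label{lem:system}
Given an OPS $\mathcal{P}$ and a CTL$^*[\mathrm{OPA}]$ formula $\varphi$ over the same precedence alphabet, one can construct in polynomial time a total VPS $\mathcal{P}'$ and a CTL$^*[\mathrm{VPA}]$ formula $\varphi'$ such that $\mathcal{P}\models\varphi$ iff $\mathcal{P}'\models\varphi'$. The formula $\varphi'$ depends only on $\varphi$ and the alphabet, and it is an LTL formula if $\varphi$ is.
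\end{lemma}
\begin{proof}
Build $\mathcal{P}^\circ$ as in the proof of Theorem~\ref{thm:guard}. Let $\mathcal{H}$ be its product with the automaton $\mathcal{V}$ of Lemma~\ref{lem:valid}. Since $\mathcal{V}$ allows no unmatched returns, $\mathcal{H}$ is a VPS once we add a bottom symbol that is never removed. A control state inherits the labels of its $Q$-component, and it satisfies $\f{bd}$ iff $\mathcal{V}$ is in mode $\f{idle}$. Then $\mathcal{H}$ is parsed.

In a reachable $\f{bd}$-configuration, $\mathcal{V}$ stores the letters $\rho$ of a stack of $\mathcal{P}$, and $\mathcal{P}^\circ$ stores its $\Gamma$-symbols and the state. The only sequence of returns followed by $\push_a$ that $\mathcal{V}$ allows from there is $\blk(\rho,a)$. The runs of $\mathcal{P}^\circ$ on this block correspond to the $a$-moves of $\mathcal{P}$. So $\mathcal{H}^\downarrow$ is isomorphic to $\mathcal{P}$, and $\mathcal{P}\models\varphi$ iff $\mathcal{H}\models\widehat\varphi$ by Theorem~\ref{thm:transfer}.

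It remains to remove dead ends. Add a control state labelled with a fresh proposition $\f{dead}$. Let every configuration, including the new ones, move to this state by a fresh internal action on which no $\widehat\Aut$ has a transition. This gives a total VPS $\mathcal{P}'$ whose paths satisfying $\Glob\neg\f{dead}$ are exactly the paths of $\mathcal{H}$. Obtain $\varphi''$ from $\widehat\varphi$ by recursively replacing each $E\psi$ with $E(\Glob\neg\f{dead}\land\psi)$, and put $\varphi'=(\Glob\neg\f{dead})\rightarrow\varphi''$. \qed
\end{proof}

\subsection{Finite Kripke Models}
On a finite KTS, the truth of a formula $E\psi$ depends only on the state, so the reduction is needed only for LTL formulae.

\begin{theorem}\label{thm:finite}
Model checking LTL$[\mathrm{OPA}]$, CTL$^+[\mathrm{OPA}]$ and CTL$^*[\mathrm{OPA}]$ against finite KTSs is EXPTIME-complete. For a fixed formula, it is in P.
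\end{theorem}
\begin{proof}
Hardness follows from Lemma~\ref{lem:embed}(2) and Theorem~\ref{thm:gmd}. For LTL, convert the KTS into an OPS by Lemma~\ref{lem:embed}(1), and apply Lemma~\ref{lem:system} and the bounds of Theorem~\ref{thm:gmd} for VPSs.

For CTL$^*$, we use the standard labelling procedure, as in \cite{GMD}. Choose an innermost subformula $E\psi$ and check the LTL formula $\neg\psi$ from every state. Label the states where it fails with a fresh proposition, and substitute this proposition for $E\psi$. When no quantifier is left, one more LTL check gives the answer. The number of checks is polynomial. For a fixed formula, they involve only a fixed finite set of LTL formulae. \qed
\end{proof}

\subsection{Operator Precedence Systems}
A single transition of an OPS can remove arbitrarily many stack cells. Nevertheless, the complexity is the same as for VPSs.

\begin{theorem}\label{thm:ops}
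Let the system and the guards use the same precedence alphabet.
\begin{enumerate}
\item Model checking LTL$[\mathrm{OPA}]$ against OPSs is EXPTIME-complete. For a fixed formula, it is in P.
\item Model checking CTL$^+[\mathrm{OPA}]$ and CTL$^*[\mathrm{OPA}]$ against OPSs is 2EXPTIME-complete. It is in EXPTIME for every fixed formula and EXPTIME-hard for some.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:system} transfers the upper bounds of Theorem~\ref{thm:gmd}, and Lemma~\ref{lem:embed}(2) transfers the lower bounds. Both reductions map a fixed formula to a fixed formula. \qed
\end{proof}

\section{Conclusion and Related Work}
We extended the visibly pushdown bounds of \cite{GMD} to operator precedence guards and systems over a common matrix. We also showed that, for quotient-closed classes of such guards, one non-regular language suffices to raise CTL$^+$ and CTL$^*$ satisfiability to 3EXPTIME. We have not classified classes that lack closure under quotients. Nor have we determined which fixed guards make LTL satisfiability or finite-state model checking EXPTIME-hard.

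The closest work is \cite{GMD}, whose algorithms we invoke after our reductions, together with \cite{AHKLL}, which contains the earlier 3EXPTIME lower bound. Latte and Lange \cite{LL} attach languages to the path quantifiers of CTL$^+$ and CTL$^*$ instead of the temporal operators. For Propositional Dynamic Logic (PDL), Koren and Pnueli \cite{KP} proved decidability with the program $a^nb^n$, and L\"oding, Lutz and Serre \cite{LLS} proved 2EXPTIME-completeness for visibly pushdown programs. Since $E\F^L$ is the diamond of PDL, Corollary~\ref{cor:anbn} shows that combining plain CTL$^+$ with a small fragment of their logic costs a further exponential. Visibly pushdown languages have also been used in linear dynamic logic \cite{WZ} and in a modal fixpoint logic \cite{BL}, while their multi-stack extension with boundedly many phases makes PDL undecidable \cite{GN}.

Temporal logics for operator precedence languages were developed by Chiari, Mandrioli and Pradella. Their logic POTL \cite{CMP} is a first-order complete linear-time logic with EXPTIME-complete model checking, and monadic second-order logic on the same word structures is studied in \cite{LMPP}. These logics navigate the parse of one whole word. In the logics considered here, each guard is an arbitrary OPA that parses a factor of a path from an empty stack, and guards can be nested with path quantifiers.

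\end{document}
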